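\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pibar}{\overline{\Pi}}
\newcommand{\TT}{\mathcal{T}}

\title[Lifetime of a rescued company]{Lifetime of a rescued company in the refracted L\'evy model with Parisian ruin and transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A company with a spectrally negative L\'evy surplus receives money at rate $\delta$ while it is in deficit, and it is closed when a deficit lasts longer than $r$. Its shareholders pay dividends optimally, at a fixed cost $\beta$ per payment and with discount rate $q$. We ask how long the company survives after a payment. Assume that the surplus has mean $\mu>0$, variance $s^2$ and a finite third moment, and put $S_0=\delta s^2/(2\mu(\mu+\delta))$. As $q\downarrow0$, the expected lifetime under the worst delay $r$ is of order $q^{-3/2}$ if $0<S_0\le\beta$, and of order $q^{-1}$ if $S_0>\beta$. Under Cram\'er's condition it is of order $q^{-2}$ without a rescue. For log-convex L\'evy tails and $0<S_0<\beta$ we find the exact constant. For the linear Brownian motion and the Cram\'er--Lundberg process with exponential claims we prove, for every $q>0$, that the ruin time is stochastically decreasing in $\delta$ as long as the optimal payment leaves a positive reserve.
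\end{abstract}
\maketitle

\section{Introduction}

A company whose reserves become negative is seldom closed on the same day. It is usually given time to recover, and often money as well. Risk theory has a standard model for each kind of help. Time is described by Parisian ruin, which is declared only when the surplus has stayed in the \emph{red zone} below zero for longer than a delay $r$ (see \cite{LCP13}). Money is described by the refracted L\'evy process of Kyprianou and Loeffen \cite{KL10}, whose drift is larger by $\delta$ in the red zone.

Czarna and Kaszubowski \cite{CK19} put both into de Finetti's dividend problem with a fixed cost $\beta$ per payment, and they interpreted $\delta$ as a rescue by investors or by the government. They studied the $(c_1,c_2)$ policies, which lower the surplus to $c_1$ each time it reaches $c_2$, and gave a sufficient condition for such a policy to be optimal.

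The purpose of a rescue is to keep the company alive, and in this paper we ask whether it does so. For a given policy, both kinds of help make ruin between two payments less likely. However, shareholders who count on help keep smaller reserves. It is not clear in advance which effect is stronger.

The dividend problem goes back to de Finetti \cite{F57}. Avram, Palmowski and Pistorius \cite{APP07} treated it for spectrally negative L\'evy processes, and Loeffen \cite{L09} added transaction costs; see also \cite{APP15}. Parisian versions were studied by Czarna and Palmowski \cite{CP14}, by Renaud \cite{R23} and, with refraction and exponential delays, by Gao, Lv and He \cite{GLH25}. These works concern the form of the optimal strategy and its value. That protection may be offset by riskier behaviour is an old idea in economics \cite{P75}, and the effect of bailouts on insolvency has been examined in models of banks, for example by Lambrecht and Tse \cite{LT19}. The work closest to ours is that of Avanzi, Wong and Zhu \cite{AWZ26}. They compute the expected survival time under the optimal barrier in a diffusion model with a liquidation intensity, and they observe numerically that letting a firm operate below zero can shorten the life of a well-capitalised firm. Their model has neither jumps nor transaction costs. We know of no earlier result on the lifetime in the model of \cite{CK19}.

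Let the unassisted surplus have mean $\mu>0$, variance $s^2$ and a finite third moment. Let $T$ be the expected time from a dividend payment until ruin under an optimal policy. We study $T$ as the discount rate $q$ tends to zero. Under Cram\'er's condition with adjustment coefficient $\gamma$, and for fixed $\delta$, $r$ and $\beta$, we show that $T\sim\gamma\mu q^{-2}$ (Theorem \ref{thm:fixed}). To first order, the shareholders cancel the help exactly. This neutrality is not uniform in the delay. Put
\[
S_0=\frac{\delta s^2}{2\mu(\mu+\delta)}.
\]
This is the expected amount of rescue money received by a company that starts from zero, pays no dividends and is never closed. Our main result, Theorem \ref{thm:main}, is that
\[
\inf_{r\ge0}T\asymp
\begin{cases}
q^{-2}&\text{if }\delta=0\text{ and Cram\'er's condition holds},\\
q^{-3/2}&\text{if }0<S_0\le\beta,\\
q^{-1}&\text{if }S_0>\beta.
\end{cases}
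\]
Thus, for light-tailed claims, a delay alone cannot reduce the order of the lifetime, but a rescue at any positive rate does so when it comes with a suitable delay. For such a delay the expected rescue outweighs the expected loss from ruin, and each payment runs the reserves down to a bounded level. If the rescue also outweighs the fee $\beta$, the shareholders make frequent small payments in order to collect it repeatedly. For log-convex L\'evy tails and $0<S_0<\beta$ we show that $q^{3/2}\inf_rT\to\sqrt{2\beta\mu}/S_0$ (Theorem \ref{thm:const}).

For the two processes computed in \cite{CK19}, the linear Brownian motion and the Cram\'er--Lundberg process with exponential claims, we obtain a comparison for every $q>0$ (Theorem \ref{thm:exact}). As long as the optimal $c_1$ is positive, the probability of ruin between two payments is strictly increasing in $\delta$ and in $r$, and the ruin time is stochastically decreasing in $\delta$. Once the optimal $c_1$ is zero, further help lowers this probability.

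In Section \ref{sec:model} we describe the model and factorise its scale function. Section \ref{sec:life} contains the results for general L\'evy processes, and Section \ref{sec:ex} treats the two examples.

\section{Mathematical model}\label{sec:model}

\subsection{Surplus process}
The unassisted surplus is a spectrally negative L\'evy process $Y$ with non-monotone paths, Gaussian coefficient $\sigma$, L\'evy tail $\Pibar(z)=\Pi(-\infty,-z)$ and Laplace exponent $\psi(\theta)=\log\EE e^{\theta Y_1}$. Under $\PP_x$ all processes start from $x$, and $\PP=\PP_0$. Throughout the paper we assume that
\begin{equation}\tag{A}\label{A}
\mu:=\EE Y_1>0\quad\text{and}\quad\EE|Y_1|^3<\infty,
\end{equation}
and we write $s^2=\operatorname{Var}Y_1$. Where stated, we also assume Cram\'er's condition:
\begin{equation}\tag{C}\label{C}
\EE e^{-\gamma Y_1}=1\quad\text{and}\quad\EE\bigl[|Y_1|e^{-\gamma Y_1}\bigr]<\infty\quad\text{for some }\gamma>0.
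\end{equation}

For $\delta\ge0$ put $X_t=Y_t+\delta t$ and $m=\mu+\delta$. The rescued surplus is the unique strong solution \cite{KL10} of
\[
dR_t=dY_t+\delta\one_{\{R_t\le0\}}\,dt .
\]
When $\delta$ varies we keep $Y$ fixed, so that a larger $\delta$ means more help and nothing else.

We often compare two solutions driven by the same $Y$. If the first starts no higher, has no larger $\delta$, and possibly pays dividends, then it stays below the second. Indeed, their difference cannot increase while it is positive.

\subsection{Dividend problem}
An admissible strategy $\pi$ pays amounts $\xi_k\ge\beta$ at increasing stopping times $\varsigma_k$, and no payment may leave a negative surplus. If $L^\pi$ denotes the cumulative dividends, the controlled surplus satisfies
\[
dU_t=dY_t+\delta\one_{\{U_t\le0\}}\,dt-dL^\pi_t .
\]
The rescue is thus triggered by the controlled surplus, as in \cite{GLH25} and in the value formulas of \cite{CK19}. For $r\ge0$ the ruin time is
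\[
\kappa^{r,\pi}=\inf\bigl\{t>0:\ t-\sup\{v\le t:U_v\ge0\}>r\bigr\},\qquad\sup\emptyset=0.
\]
We write $\kappa^r$ for the ruin time of $R$. The case $r=0$ is classical ruin. Given $q>0$ and $\beta>0$, the shareholders maximise
\[
v_\pi(x)=\EE_x\sum_{k:\,\varsigma_k<\kappa^{r,\pi}}e^{-q\varsigma_k}(\xi_k-\beta).
\]

\subsection{Exit problems and scale functions}
Let $\tau_a^+$, $\nu_a^+$ and $\kappa_a^+$ be the first times at which $X$, $Y$ and $R$ reach the level $a$ from below, and let $\nu_0^-=\inf\{t>0:Y_t<0\}$. Let $\varphi=\varphi(q)$ and $\Phi=\Phi(q)$ be the largest roots of $\psi(\theta)=q$ and $\psi(\theta)+\delta\theta=q$. Then $\varphi=q/\mu+O(q^2)$ and $\Phi=q/m+O(q^2)$. We write $\WW^{(q)},\ZZ^{(q)}$ for the scale functions of $Y$ and $W^{(q)}$ for that of $X$; see \cite[Chapter 8]{K14}.

For $r>0$ the Parisian refracted scale function is
\begin{gather*}
V^{(q)}(x)=\int_0^\infty w^{(q)}(x;-z)\frac zr\,\PP(X_r\in dz),\\
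w^{(q)}(x;-z)=W^{(q)}(x+z)+\delta\one_{\{x\ge0\}}\int_0^x\WW^{(q)}(x-y)W^{(q)\prime}(y+z)\,dy .
\end{gather*}
For $r=0$ we put $V^{(q)}=\WW^{(q)}$. By \cite{LCR17}, for $q\ge0$ and $x\le c$,
\begin{equation}\label{exit}
\EE_x\bigl[e^{-q\kappa_c^+};\,\kappa_c^+<\kappa^r\bigr]=\frac{V^{(q)}(x)}{V^{(q)}(c)} .
\end{equation}

Let $\Psi(x)=\PP_x(\kappa^r<\infty)$ and $\Psi_0(x)=\PP_x(\nu_0^-<\infty)=1-\mu\WW^{(0)}(x)$. Both are non-increasing, $\Psi\le\Psi_0$, and $0<\Psi_0(x)<1$ for $x>0$. The function $\Psi_0$ is the tail of a random variable with Laplace transform $\mu\theta/\psi(\theta)$. Hence \eqref{A} gives
\begin{equation}\label{tail}
\int_0^\infty\Psi_0(y)\,dy=\frac{s^2}{2\mu},\qquad\Psi_0(x)=o(x^{-2})\quad(x\to\infty).
\end{equation}
For $r>0$ it is shown in \cite{LCR17} that $V^{(0)}(0)=1$ and
\begin{equation}\label{LCR}
1-\Psi(x)=\frac{\mu V^{(0)}(x)}{\mu+n(r)},\qquad n(r):=\frac{\EE X_r^-}{r}>0 .
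\end{equation}
Since $w^{(0)}(x;-z)$ is bounded and continuous in $z$, both $V^{(0)}(x)$ and $\Psi(x)$ are continuous in $r>0$. With $G(z)=\PP(\tau_z^+>r)$, the strong Markov property at $\nu_0^-$ gives, for $x\geq 0$,
\begin{equation}\label{decomp}
\Psi(x)=\Psi(0)\Psi_0(x)+(1-\Psi(0))\,\EE_x\bigl[G(-Y_{\nu_0^-});\,\nu_0^-<\infty\bigr].
\end{equation}

We also use the last passage time $\Lambda=\sup\{t\ge0:Y_t\le Y_0\}$. Its Laplace transform at $q$ equals $\mu\varphi'(q)$ (see \cite{CY05}). Therefore $\EE\Lambda^2<\infty$ under \eqref{A}, and $\Lambda$ has an exponential moment under \eqref{C}. Since $R\ge Y$, the process $R$ stays above its starting point after time $\Lambda$. In particular $\Psi(0)\le\PP(\Lambda\ge r)\to0$ as $r\to\infty$.

\subsection{Properties of scale functions}
From now on $Y$, $\delta$ and $\beta$ are fixed unless stated otherwise. The symbols $o$, $O$, $\lesssim$ and $\asymp$ refer to $q\downarrow0$, and $C$ denotes a constant that may change from line to line. \emph{Unless $r$ is said to be fixed, all estimates are uniform in $r\ge0$.} Define
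\[
S(x)=\frac\delta m\int_x^\infty\Psi_0(y)\,dy,\qquad\text{so that}\quad S(0)=S_0=\frac{\delta s^2}{2\mu m}.
\]
We begin with a company that is never closed.

\begin{prop}\label{prop:j}
For $q>0$ there is a non-increasing function $j$ on $[0,\infty)$, with $j(\infty)=0$, such that $V_\infty(x)=e^{\varphi x+j(x)}$ satisfies $\EE_xe^{-q\kappa_c^+}=V_\infty(x)/V_\infty(c)$ for $0\le x\le c$. Moreover,
\[
j(0)=\varphi S_0+O(q^2),\qquad\sup_{x\ge0}|j(x)-\varphi S(x)|=o(q).
\]
Under \eqref{C} we also have $j(x)\lesssim qe^{-\gamma x}$, uniformly in $x\ge0$.
\end{prop}

\begin{proof}
If $\delta=0$, then $j=0$. Let $\delta>0$. By \cite[Theorem 5]{KL10}, $\EE_xe^{-q\kappa_c^+}=f(x)/f(c)$ for all $x\le c$, where
\[
f(x)=e^{\Phi x}+\delta\Phi\one_{\{x\ge0\}}\int_0^xe^{\Phi y}\WW^{(q)}(x-y)\,dy .
\]
Since $R\ge Y$, we have $f(x)/f(c)\ge e^{-\varphi(c-x)}$, so $e^{-\varphi x}f(x)$ is non-increasing. Recall that $e^{-\varphi x}\WW^{(q)}(x)\uparrow1/\psi'(\varphi)$, and note that $\delta\Phi=\psi(\varphi)-\psi(\Phi)$. Hence
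\[
\lim_{x\to\infty}e^{-\varphi x}f(x)=\frac{\psi(\varphi)-\psi(\Phi)}{(\varphi-\Phi)\psi'(\varphi)}
=1-\frac{s^2}{2\mu}(\varphi-\Phi)+O(q^2)=1-\varphi S_0+O(q^2).
\]
Let $V_\infty$ be $f$ divided by this limit. As $f(0)=1$, we obtain the formula for $j(0)$. For fixed $x$,
\[
j(x)-j(0)=(\Phi-\varphi)x+\delta\Phi\int_0^x\WW^{(0)}(y)\,dy+O(q^2)=-\varphi\frac\delta m\int_0^x\Psi_0(y)\,dy+O(q^2).
\]
Thus $j/\varphi\to S$ pointwise. The convergence is uniform, because all these functions decrease to zero and $S$ is continuous.

Both $h=V_\infty$ and $h(x)=e^{\varphi x}$ satisfy, for $0\le x\le c$,
\[
h(x)=h(c)\frac{\WW^{(q)}(x)}{\WW^{(q)}(c)}+\EE_x\bigl[e^{-q\nu_0^-}h(Y_{\nu_0^-});\,\nu_0^-<\nu_c^+\bigr].
\]
Subtract the two identities and let $c\to\infty$. The first terms cancel in the limit, since $j(\infty)=0$. For $y\le0$ we have $V_\infty(y)-e^{\varphi y}\le e^{j(0)}-1+\varphi|y|\lesssim qe^{-\gamma y}$. Under \eqref{C} the process $e^{-\gamma Y_t}$ is a martingale, so $V_\infty(x)-e^{\varphi x}\lesssim qe^{-\gamma x}$. This gives the last claim.
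\end{proof}

\begin{remark}
Let $A_c$ be the time spent by $R$ in $(-\infty,0]$ before $\kappa_c^+$. Wald's identity gives
\begin{equation}\label{wald}
\mu\,\EE_x\kappa_c^+=c-x-\delta\,\EE_xA_c .
\end{equation}
By Proposition \ref{prop:j}, the left-hand side equals $c-x-S(x)+S(c)$. Hence $S(x)$ is the expected total rescue paid to $R$ started from $x$.
\end{remark}

Next we take ruin into account. For $0\le x<c$ let $\vartheta$ be the first time from $\kappa^r$ on at which $R$ is back at $x$, and put
\begin{gather*}
p(x,c)=\PP_x(\kappa^r<\kappa_c^+),\qquad
\tilde p(x,c)=\EE_x\bigl[e^{-q\vartheta};\,\kappa^r<\kappa_c^+\bigr],\\
\tilde\Psi(x)=\EE_x\bigl[e^{-q\vartheta};\,\kappa^r<\infty\bigr].
\end{gather*}

\begin{prop}\label{prop:V}
For $q>0$, the function $V:=V_\infty\cdot(1-\tilde\Psi)$ is a positive multiple of $V^{(q)}$ on $[0,\infty)$, and
\begin{equation}\label{ratio}
\frac{V(x)}{V(c)}=\frac{V_\infty(x)}{V_\infty(c)}\bigl(1-\tilde p(x,c)\bigr).
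\end{equation}
Uniformly in $x$ and $c$,
\begin{equation}\label{tilde}
(1-\sqrt q)\,p-Cq^{3/2}\le\tilde p\le p,\qquad(1-\sqrt q)\,\Psi-Cq^{3/2}\le\tilde\Psi\le\Psi .
\end{equation}
Under \eqref{C} we also have $\Psi-\tilde\Psi\lesssim q^{1/3}\Psi+q^3$.
\end{prop}

\begin{proof}
On $\{\kappa^r<\kappa_c^+\}$ the process returns to $x$ before it reaches $c$. By the strong Markov property at $\vartheta$,
\[
\EE_x\bigl[e^{-q\kappa_c^+};\,\kappa^r<\kappa_c^+\bigr]=\tilde p(x,c)\,V_\infty(x)/V_\infty(c).
\]
Together with \eqref{exit}, this gives \eqref{ratio} with $V^{(q)}$ in place of $V$. Letting $c\to\infty$ shows that $V^{(q)}(x)/V(x)$ does not depend on $x$.

On $\{\kappa^r<\infty\}$ we have $\vartheta\le\Lambda$. Hence, by the Cauchy--Schwarz inequality,
\[
p-\tilde p\le q\,\EE_x[\Lambda;\,\kappa^r<\kappa_c^+]\le Cq\sqrt p\le\sqrt q\,p+Cq^{3/2},
\]
and the same holds for $\Psi$. Under \eqref{C}, $\EE\Lambda^4<\infty$, and the inequalities of H\"older and Young give $\Psi-\tilde\Psi\lesssim q\Psi^{3/4}\le q^{1/3}\Psi+q^3$.
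\end{proof}

\section{Lifetime under the optimal impulse strategy}\label{sec:life}

For $c_1\ge0$ and $\Delta:=c_2-c_1>\beta$, let $\pi_{c_1,c_2}$ be the strategy that lowers the surplus to $c_1$ whenever it is at or above $c_2$. By \cite[Proposition 2]{CK19}, its value for $x\le c_2$ is $V(x)/g(c_1,c_2)$, where
\[
g(c_1,c_2)=\frac{V(c_2)-V(c_1)}{c_2-c_1-\beta}.
\]
Let $g^*=\inf g$, and let $C^*$ be the set of minimisers. We call its elements \emph{optimal pairs}. The \emph{lifetime} $T=T(c_1,c_2)$ is the expected ruin time under $\pi_{c_1,c_2}$ started from $c_1$, that is, just after a payment.

\subsection{Representation of the lifetime}
The first proposition shows that we need no further condition for optimality. It is a version of a known fact for classical ruin (see \cite{APP07,APP15}).

\begin{prop}\label{prop:opt}
The set $C^*$ is not empty. If $(c_1,c_2)\in C^*$, then $\pi_{c_1,c_2}$ is optimal among all admissible strategies for every initial capital $x\in[0,c_2]$.
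\end{prop}

\begin{proof}
The function $V$ is continuous and strictly increasing on $[0,\infty)$, and $e^{-\varphi x}V(x)\to1$. Hence $g\ge(V(c_2)-V(c_2-\beta))/c_2\to\infty$ as $c_2\to\infty$, and $g\to\infty$ as $\Delta\downarrow\beta$ with $c_2$ bounded. So the minimum is attained.

Let $\varsigma$ be a stopping time with $R_\varsigma\ge0$ on $\{\varsigma<\kappa^r\}$. By \eqref{exit} and the strong Markov property, $\EE_x[e^{-q\varsigma}V(R_\varsigma);\,\varsigma<\kappa^r\wedge\kappa_c^+]\le V(x)$ for $c>x$, and we may let $c\to\infty$. So the discounted value of $V(U)$ does not increase in mean between payments. A payment of size $\xi$ lowers $V(U)$ by at least $g^*(\xi-\beta)$, by the definition of $g^*$. Summing over the payments gives $g^*v_\pi(x)\le V(x)$ for every $\pi$.
\end{proof}

Under $\pi_{c_1,c_2}$ the surplus runs through independent cycles from $c_1$ to $c_2$. Each cycle ends in ruin with probability $p(c_1,c_2)$. The next lemma compares these probabilities.

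\begin{lemma}\label{lem:p}
Let $0\le c_1<c_2$, $\Delta=c_2-c_1$ and $\ell>0$. Then:
\begin{enumerate}
\item[(a)] $p(c_1,c_1+\ell)\le\Psi(c_1)\le p(c_1,c_1+\ell)+\Psi_0(\ell)$;
\item[(b)] $p(c_1,c_1+\ell)\le\bigl(1+\frac{m\ell}{\mu\Delta}\bigr)\,p(c_1,c_2)$;
\item[(c)] if $\Delta\ge\beta$, then $p(c_1,c_2)\ge p_0(c_1)\,p(0,\beta)$, where $p_0(x)=\PP_x(\nu_0^-<\nu^+_{x+\beta})$ is positive and non-increasing in $x$.
\end{enumerate}
In particular, $p(c_1,c_2)>0$.
\end{lemma}

\begin{proof}
Part (a) is the strong Markov property at $\kappa^+_{c_1+\ell}$. For (c), note that after $\nu_0^-$ the company is either ruined or returns to $0$, and from there it is ruined before reaching $\beta\le c_2$ with probability $p(0,\beta)$.

For (b), let $U$ be the surplus that is reset to $c_1$ whenever it reaches $c_2$, continued after ruin. Start $U$ and $R$ from $c_1$ and drive them by the same $Y$, so that $U\le R$. Put $\nu=\nu^+_{c_1+\ell}$. Then $\kappa^+_{c_1+\ell}\le\nu$ and $\EE_{c_1}\nu=\ell/\mu$. If $R$ is ruined before $\nu$, then so is $U$. The probability of the latter event is at most $p(c_1,c_2)$ times the expected number of cycles begun by time $\nu$. At a payment time $t\le\nu$ the total amount paid is at most $Y_t-Y_0+\delta t\le\ell+\delta\nu$. So this expected number is at most $1+m\ell/(\mu\Delta)$.

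Finally, $p(c_1,c_2)=0$ would give $\Psi(c_1)=0$ by (a) and (b). This contradicts \eqref{LCR} and \eqref{decomp}.
\end{proof}

\begin{prop}\label{prop:T}
For $c_1\ge0$, $\Delta>\beta$ and $p=p(c_1,c_2)$,
\[
\max\Bigl\{\frac\Delta m,\ \frac{\Delta-\delta\,\EE\Lambda}{\mu}\Bigr\}-C\Delta\sqrt p\ \le\ p\,T\ \le\ \frac\Delta\mu .
\]
Thus $T\asymp\Delta/p$ when $p\to0$, and $T\sim\Delta/(\mu p)$ when in addition $\Delta\to\infty$.
\end{prop}

\begin{proof}
By the cycle structure, $pT=\EE_{c_1}[\kappa^r\wedge\kappa^+_{c_2}]$. The upper bound follows from \eqref{wald}. Since $A_{c_2}\le\kappa_{c_2}^+\wedge\Lambda$, \eqref{wald} also shows that $\EE_{c_1}\kappa^+_{c_2}$ is at least the displayed maximum. Finally, $\kappa^+_{c_2}\le\nu^+_{c_2}$ and $\EE_{c_1}(\nu^+_{c_2})^2=\Delta^2/\mu^2+\Delta s^2/\mu^3\le C\Delta^2$. Hence $\EE_{c_1}[\kappa^+_{c_2};\,\kappa^r<\kappa^+_{c_2}]\le C\Delta\sqrt p$.
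\end{proof}

\subsection{Optimal pairs for a small discount rate}
We measure payments in units of the classical square-root lot size of cash management \cite{B52}, and we introduce an effective cost $b(x)$ of a payment that leaves the reserve $x$:
\[
\Delta_q=\sqrt{2\beta/\varphi},\qquad u=\Delta/\Delta_q,\qquad b(x)=\beta-S(x)+\Psi(x)/\varphi .
\]
Note that $\Delta_q\asymp q^{-1/2}$ and $\varphi\Delta^2/2=\beta u^2$. Define $\eta$ by $g^*=\varphi\,(1+\eta/\Delta_q)$.

\begin{lemma}\label{lem:exp}
Uniformly over the pairs for which $u$ lies in a compact subset of $(0,\infty)$ and $\Psi(c_1)=O(q)$,
\begin{equation}\label{exp}
e^{-\varphi c_1}\,\frac{g(c_1,c_2)}{\varphi}=1+\frac{\beta u+b(c_1)/u+o(1)}{\Delta_q}.
\end{equation}
Moreover, $\eta\le2\beta+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{tail} and Proposition \ref{prop:j}, $\tilde\Psi(c_2)\le\Psi_0(\Delta)=o(q)$ and $j(c_2)=o(q)$. By \eqref{tilde}, $\tilde\Psi(c_1)=\Psi(c_1)+o(q)$. Hence
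\[
e^{-\varphi c_1}\bigl(V(c_2)-V(c_1)\bigr)=\varphi\Delta+\tfrac12\varphi^2\Delta^2-\varphi S(c_1)+\Psi(c_1)+o(q).
\]
Dividing by $\varphi(\Delta-\beta)$ gives \eqref{exp}. Now take $u=1$ and $c_1=\varepsilon\Delta_q$. Then $\Psi(c_1)=o(q)$, $b(c_1)=\beta+o(1)$ and $e^{\varphi c_1}=1+2\beta\varepsilon/\Delta_q+O(q)$. So $\eta\le2\beta+2\beta\varepsilon+o(1)$ for every $\varepsilon>0$.
\end{proof}

The following inequality is the key to all three regimes. It needs no prior information about the pair.

\begin{lemma}\label{lem:key}
Let $(c_1,c_2)\in C^*$ and $p=p(c_1,c_2)$. For small $q$,
\begin{equation}\label{key}
(1-C\sqrt q)\frac p\varphi+\beta-\frac{j(c_1)}\varphi+\beta u^2\le\eta\,\frac{\Delta-\beta}{\Delta_q}+C\sqrt q\,(1+u).
\end{equation}
Consequently $u=O(1)$, $p=O(q)$ and
\begin{equation}\label{key1}
\frac p\varphi+\beta(1-u)^2\le S(c_1)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
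By Proposition \ref{prop:V},
\begin{equation}\label{diff}
\begin{gathered}
V(c_2)-V(c_1)=e^{\varphi c_1+j(c_2)}\bigl(1-\tilde\Psi(c_2)\bigr)\,\Gamma,\\
\Gamma:=e^{\varphi\Delta}-e^{j(c_1)-j(c_2)}\bigl(1-\tilde p(c_1,c_2)\bigr)>0 .
\end{gathered}
\end{equation}
Since $0\le j(c_1)-j(c_2)\le j(c_1)=O(q)$, \eqref{tilde} gives
\[
\Gamma\ge\varphi\Delta+\varphi\beta u^2-j(c_1)+(1-\sqrt q)\,p-Cq^{3/2}.
\]
On the other hand, the left-hand side of \eqref{diff} equals $g^*(\Delta-\beta)$, and $g^*\lesssim q$ by Lemma \ref{lem:exp}. Also $j(c_2)\ge0$ and $\tilde\Psi(c_2)\le\Psi(c_2)\le\Psi_0(\beta)<1$. Therefore
\[
\Gamma\le\frac{g^*(\Delta-\beta)}{1-\Psi(c_2)}\le g^*(\Delta-\beta)+Cq\Delta\Psi(c_2).
\]
Put $\ell=q^{-1/2}$. If $\Delta\ge\ell$, then $\Psi(c_2)\le\Psi_0(\ell)$. If $\Delta<\ell$, then $\Psi(c_2)\le\Psi(c_1)\le C\ell p/\Delta+\Psi_0(\ell)$ by Lemma \ref{lem:p}(a),(b). As $\Psi_0(\ell)=o(q)$, in both cases
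\[
q\Delta\Psi(c_2)\le C\sqrt q\,p+Cq^{3/2}u .
\]
Comparing the two bounds on $\Gamma$ and dividing by $\varphi$ gives \eqref{key}.

By Lemma \ref{lem:exp}, the right-hand side of \eqref{key} is at most $(2\beta+o(1))u+o(1)$. By Proposition \ref{prop:j}, $j(c_1)/\varphi=S(c_1)+o(1)$. The remaining claims follow.
\end{proof}

\subsection{Fixed delay}
We first show that a fixed amount of help has no first-order effect.

\begin{theorem}\label{thm:fixed}
Assume \eqref{A} and \eqref{C}, and fix $\delta\ge0$, $r\ge0$ and $\beta>0$. Then, for any choice of optimal pairs,
\[
T\sim\gamma\mu\,q^{-2}\qquad\text{as }q\downarrow0 .
\]
If $\delta=0$, then $T\gtrsim q^{-2}$ for all optimal pairs, uniformly in $r\ge0$.
\end{theorem}

\begin{proof}
We treat together case (I), where $\delta$ and $r$ are fixed, and case (II), where $\delta=0$ and $r$ is arbitrary.

By Cram\'er's estimate \cite{BD94}, $e^{\gamma x}\Psi_0(x)$ has a limit in $(0,\infty)$. In case (I) the same is true of $e^{\gamma x}\Psi(x)$. Indeed, for $r>0$ the expectation in \eqref{decomp} equals $e^{-\gamma x}\EE^*_x[e^{\gamma Y_{\nu_0^-}}G(-Y_{\nu_0^-})]$, where $\PP^*$ is the Esscher transform with parameter $-\gamma$. Under $\PP_x^*$ the deficit converges weakly as $x\to\infty$, and the limit law has no atoms in $(0,\infty)$ \cite{BHS99}. The function $G$ is monotone and continuous at $0$, so the expectation converges.

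In case (II), \eqref{LCR} shows that $\Psi$ is a mixture of the functions $\Psi_0(\cdot+z)$, $z\ge0$. Choose $h_0$ with $\Psi_0(y+h_0)\le\Psi_0(y)/2$ for all $y\ge0$. Then $\Psi(x+h_0)\le\Psi(x)/2$ for all $x$ and $r$.

Let $(c_1,c_2)\in C^*$. In case (I), $p=O(q)$ and Lemma \ref{lem:p}(c) force $c_1\to\infty$. So $S(c_1)\to0$ in both cases, and $u\to1$ by \eqref{key1}. In particular $\Psi_0(\Delta)=O(q^3)$, and $p=\Psi(c_1)+O(q^3)$ by Lemma \ref{lem:p}(a).

We have $j\lesssim q\Psi$ in case (I), by Proposition \ref{prop:j}, and $j=0$ in case (II). Hence Proposition \ref{prop:V} gives, uniformly in $x\ge0$,
\[
V(x+\Delta)-V(x)=e^{\varphi x}\bigl(e^{\varphi\Delta}-1+(1+o(1))\Psi(x)+O(q^3)\bigr).
\]
The left-hand side is minimal at $x=c_1$. Compare it with its value at $c_1+h$, where $h$ is fixed and $c_1+h\ge0$. Since $\varphi^2\Delta\asymp q^{3/2}$, we get
\[
(1+o(1))\Psi(c_1)-(1+o(1))\Psi(c_1+h)\le(h+o(1))\,\varphi^2\Delta .
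\]
In case (II), the choice $h=h_0$ gives $p\lesssim\varphi^2\Delta$, so $T\gtrsim q^{-2}$ by Proposition \ref{prop:T}. In case (I), $\Psi(c_1+h)\sim e^{-\gamma h}\Psi(c_1)$ and both signs of $h$ are allowed. Letting $h\to0$ from either side gives $\Psi(c_1)\sim\varphi^2\Delta/\gamma$. Thus $T\sim\Delta/(\mu p)\sim\gamma/(\mu\varphi^2)\sim\gamma\mu q^{-2}$.
\end{proof}

\subsection{The worst delay}
Let
\[
\TT(q)=\inf\bigl\{T(c_1,c_2):\ r\ge0,\ (c_1,c_2)\in C^*\bigr\},
\]
where $C^*$ depends on $q$ and $r$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{A}, fix $\delta\ge0$ and $\beta>0$, and let $q\downarrow0$.
\begin{enumerate}
\item[(i)] If $\delta=0$, then $q^{3/2}\TT(q)\to\infty$. If \eqref{C} also holds, then $\TT(q)\asymp q^{-2}$.
\item[(ii)] If $0<S_0\le\beta$, then $\TT(q)\asymp q^{-3/2}$.
\item[(iii)] If $S_0>\beta$, then $\TT(q)\asymp q^{-1}$.
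\end{enumerate}
In (ii) and (iii) there is a delay $r=r(q)$ for which the upper bound holds for every optimal pair.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:key} and Proposition \ref{prop:T}, $T\asymp\Delta/p$ for all optimal pairs.

(i) Here $S=0$, so \eqref{key1} gives $u\to1$ and $p=o(q)$. This proves the first claim. The second is contained in Theorem \ref{thm:fixed}.

(ii) We have $j(c_1)/\varphi\le j(0)/\varphi\le\beta+O(q)$. Hence \eqref{key} gives $p/\varphi\lesssim u+\sqrt q\lesssim u$, where we used $u>\beta/\Delta_q$. So $T\gtrsim\Delta_q/\varphi\asymp q^{-3/2}$.

For the upper bound fix $\theta\in(0,1)$. For small $q$, continuity in $r$ allows us to choose the delay so that
\begin{equation}\label{choice}
\Psi(0)=\theta\varphi S_0 .
\end{equation}
Then $b(0)=\beta_\theta:=\beta-(1-\theta)S_0>0$. Applying \eqref{exp} with $c_1=0$ and $u=\sqrt{\beta_\theta/\beta}$ gives $\eta\le2\sqrt{\beta\beta_\theta}+o(1)$. Insert this in \eqref{key} and use $2\sqrt{\beta\beta_\theta}\,u-\beta u^2\le\beta_\theta$. For every optimal pair we obtain
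\begin{equation}\label{bounded}
S(c_1)-\frac p\varphi\ge(1-\theta)S_0-o(1).
\end{equation}
Since $S(\infty)=0$, the level $c_1$ stays bounded. By \eqref{decomp}, $\Psi(c_1)\ge\Psi(0)\Psi_0(c_1)\gtrsim q$. Now apply Lemma \ref{lem:p}(a),(b) with $\ell=q^{-1/2}$. Since $\Delta\lesssim\ell$ and $\Psi_0(\ell)=o(q)$, we get $q\lesssim\ell p/\Delta$. Hence $T\lesssim q^{-3/2}$.

(iii) The lower bound follows from $\Delta>\beta$ and $p=O(q)$.

For the upper bound fix $a>\beta$ and $\theta>0$ with $S_0-S(a)-\theta>\beta$. The probability $p(0,a)=1-1/V^{(0)}(a)$ is positive and continuous in $r>0$, and it tends to zero as $r\to\infty$. So for small $q$ we can choose $r$ with $p(0,a)=\theta\varphi$. Formula \eqref{diff} holds for any pair, and for $(0,a)$ it gives
\[
\frac{g^*}\varphi\le\frac{g(0,a)}{\varphi}\le\frac{a-S_0+S(a)+\theta}{a-\beta}+o(1)\le1-\varepsilon
\]
for some $\varepsilon>0$. Thus $\eta\le-\varepsilon\Delta_q$, and \eqref{key} yields, for every optimal pair,
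\[
\beta+\varepsilon(\Delta-\beta)\le S(c_1)+o(1).
\]
So both $\Delta$ and $c_1$ stay bounded. By Lemma \ref{lem:p}(c) and (b), $p\gtrsim p(0,\beta)\gtrsim p(0,a)\asymp q$. Hence $T\lesssim q^{-1}$.
\end{proof}

\begin{remark}
The harmful delays need not be long. In both constructions $q\lesssim\Psi(0)\le\PP(\Lambda\ge r)$, so $r(q)=O(\log(1/q))$ under \eqref{C}.
\end{remark}

We now find the constant in case (ii) when the L\'evy tail is log-convex. This is the usual shape condition in the dividend problem (see \cite{LR10,R23}). We need to know that, for long delays, a reserve reduces the expected rescue at least as fast as it reduces the risk of ruin.

\begin{lemma}\label{lem:lc}
Let $\delta>0$, and let $\Pibar$ be log-convex on $(0,\infty)$ or identically zero. Then, uniformly for $x$ in bounded subsets of $[0,\infty)$,
\[
\frac{\Psi(x)}{\Psi(0)}\ge\frac{S(x)}{S_0}-o(1)\qquad\text{as }r\to\infty .
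\]
\end{lemma}

\begin{proof}
As $\Psi$ is monotone and $S$ is continuous, it is enough to consider a fixed $x>0$. If $\Pibar=0$, both ratios equal $\Psi_0(x)$. Otherwise, the standard formula for the deficit at ruin \cite[Chapter 10]{K14} reads, for $z>0$,
\begin{gather*}
\PP_x(-Y_{\nu_0^-}\in dz,\ \nu_0^-<\infty)=k(z)\Pibar(z)\,dz,\\
k(z)=\int_{[0,x]}\frac{\Pibar(x-y+z)}{\Pibar(z)}\,\WW^{(0)}(dy).
\end{gather*}
Put $k(0)=0$. The function $k$ is bounded, and it is non-decreasing by log-convexity. Let $M$ be the measure on $[0,\infty)$ with an atom $\sigma^2/2$ at zero and density $z\Pibar(z)$ on $(0,\infty)$. Its total mass is $s^2/2$.

By \cite[Lemma 4.1]{EMP73}, $F^{*i}(r)^{1/i}$ is non-increasing in $i$ for every distribution function $F$ on $[0,\infty)$. Applied to the increments of the subordinator $\tau^+$, this shows that $\hat f(z)=-z^{-1}\log(1-G(z))$ is non-decreasing. Put $f(z)=G(z)/z$ and $f(0)=\hat f(0)=\hat f(0+)$. Then $f(0)$ equals the L\'evy tail of $\tau^+$ at $r$, except for countably many $r$.

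We claim that $n(r)=\int f\,dM$. Integrate both sides against $\lambda e^{-\lambda r}dr$. On the left, Kendall's identity gives $\lambda/\Phi(\lambda)-m$. On the right, since $\tau^+$ has no drift when $\sigma>0$, we get
\[
\frac{\sigma^2}2\Phi(\lambda)+\int_0^\infty\bigl(1-e^{-\Phi(\lambda)z}\bigr)\Pibar(z)\,dz=\frac\lambda{\Phi(\lambda)}-m .
\]
One side of the claim is continuous in $r$ and the other is monotone, so it holds for all $r>0$.

The strong Markov property gives $\int_x^\infty\Psi_0(y)\,dy=\EE_x[-Y_{\nu_0^-}+s^2/(2\mu);\,\nu_0^-<\infty]$. Together with \eqref{LCR} and \eqref{decomp}, this yields
\[
\frac{\Psi(x)}{\Psi(0)}=\Psi_0(x)+\mu\frac{\int kf\,dM}{\int f\,dM},\qquad
\frac{S(x)}{S_0}=\Psi_0(x)+\mu\frac{\int k\,dM}{\int dM}.
\]
Fix $a>0$ and let $k_a$ be the $M$-average of $k$ over $[0,a]$. Since $k$ and $\hat f$ are non-decreasing, Chebyshev's inequality gives $\int_{[0,a]}k\hat f\,dM\ge k_a\int_{[0,a]}\hat f\,dM$. As $r\to\infty$ we have $G(a)\to0$, so $f/\hat f\to1$ uniformly on $[0,a]$. On $(a,\infty)$ we have $k\ge k_a$. Hence $\liminf_{r\to\infty}\int kf\,dM/\int f\,dM\ge k_a$. Now let $a\to\infty$.
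\end{proof}

\begin{theorem}\label{thm:const}
Assume \eqref{A} and $0<S_0<\beta$. Then
\[
\liminf_{q\downarrow0}q^{3/2}\TT(q)\ge\frac{\sqrt{2\beta\mu}}{S_0}.
\]
If $\Pibar$ is log-convex or identically zero, then $q^{3/2}\TT(q)\to\sqrt{2\beta\mu}/S_0$.
\end{theorem}

\begin{proof}
Take a sequence $q\downarrow0$, with arbitrary delays and optimal pairs. Since $S_0<\beta$, \eqref{key1} keeps $u$ in a compact subset of $(0,\infty)$. By Lemma \ref{lem:p}(a), $\Psi(c_1)=p+o(q)=O(q)$. Along a subsequence, $u\to u_0$ and $b(c_1)\to b_0>0$.

Apply \eqref{exp} to the optimal pair and to the pairs $(c_1,c_1+u'\Delta_q)$ with $u'>0$. It shows that $u_0$ minimises $\beta u'+b_0/u'$, so $b_0=\beta u_0^2$. It then gives $\eta\ge2\beta u_0+o(1)$, so $u_0\le1$ by Lemma \ref{lem:exp}. Therefore
\[
\frac p\varphi=S(c_1)-\beta(1-u_0^2)+o(1)\le S_0u_0^2+o(1).
\]
By Proposition \ref{prop:T},
\begin{equation}\label{Tasym}
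q^{3/2}\,T\sim\frac{\sqrt{2\beta\mu}\;u_0}{p/\varphi},
\end{equation}
and the lower bound follows.

For the upper bound choose $r$ by \eqref{choice}. Then $r\to\infty$, and $c_1$ is bounded by \eqref{bounded}. Lemma \ref{lem:lc} gives $p/\varphi\ge\theta S(c_1)-o(1)$. Combined with \eqref{bounded}, this gives $S(c_1)\to S_0$, and hence $p/\varphi\ge\theta S_0-o(1)$. By \eqref{Tasym} and $u_0\le1$, we obtain $\limsup q^{3/2}\TT(q)\le\sqrt{2\beta\mu}/(\theta S_0)$. Now let $\theta\uparrow1$.
\end{proof}

We have not determined the constants when $S_0\ge\beta$.

\section{Examples}\label{sec:ex}

In this section $Y$ is one of the two processes considered in \cite{CK19}, with $\mu>0$. Both satisfy \eqref{A}, \eqref{C} and the tail condition of Theorem \ref{thm:const}. We now keep $q$ fixed and let $\delta$ and $r$ vary.

It is useful to allow the rescue and the Parisian clock to act only below a level $-d\le0$. The scale function is then $V^{(q)}(\cdot+d)$. By a \emph{stay} we mean an excursion below $0$. Its length $\zeta$ is set to $\infty$ if ruin occurs during it. In each example we describe the stays by a non-increasing function $N$, and we put
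\[
K(q)=\int_0^\infty qe^{-qt}N(t)\,dt\quad(q>0),\qquad K(0)=N(\infty).
\]

\subsection{Linear Brownian motion}\label{sec:BM}
Let $Y_t=\mu t+\sigma B_t$. Then $\gamma=2\mu/\sigma^2$ and $S_0=\delta\sigma^2/(2\mu m)$. Assume that $r>0$ or $d>0$.

We use It\^o's theory of excursions from $0$ (see \cite[Chapter VI]{RW00}). Normalise local time so that the rate of excursions reaching $\varepsilon$, and of those reaching $-\varepsilon$, is asymptotic to $1/\varepsilon$. The two normalisations agree because the drift is bounded. Let $N(t)$ be the rate of stays with $\zeta>t$. The Markov property at the hitting time of $-\varepsilon$ and monotone convergence give
\[
N(t)=\lim_{\varepsilon\downarrow0}\frac{\PP_{-\varepsilon}(\zeta>t)}\varepsilon,\qquad
K(q)=\lim_{\varepsilon\downarrow0}\frac{1-\EE_{-\varepsilon}[e^{-q\zeta};\zeta<\infty]}\varepsilon .
\]
For $d=0$, the law of the maximum of $X$ gives $N(t)=2n(t\wedge r)/\sigma^2$. Here $n(t)=\EE(m+\sigma B_1/\sqrt t)^-$ is strictly decreasing in $t$ and in $\delta$.

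\begin{prop}\label{prop:BM}
For $q\ge0$ and $x\ge0$,
\[
\frac{V^{(q)}(x+d)}{V^{(q)}(d)}=\ZZ^{(q)}(x)+\frac{\sigma^2}2K(q)\,\WW^{(q)}(x).
\]
\end{prop}

\begin{proof}
By the strong Markov property at $\nu_0^-$ and the two-sided exit identities, the left-hand side is a linear combination of $\ZZ^{(q)}$ and $\WW^{(q)}$. It equals $1$ at zero. By \eqref{exit}, its left derivative at zero is $K(q)$. The function $V^{(q)}$ is continuously differentiable at $d$; for $d=0$ see the explicit formula in \cite[Section 4.1]{CK19}. It remains to recall that $\WW^{(q)}(0)=\ZZ^{(q)\prime}(0+)=0$ and $\WW^{(q)\prime}(0+)=2/\sigma^2$.
\end{proof}

\subsection{Cram\'er--Lundberg process}\label{sec:CL}
Let $Y$ have premium rate $a$, claim intensity $\lambda$ and exponential claims with parameter $\alpha$. Then $\mu=a-\lambda/\alpha$, $\gamma=\alpha-\lambda/a$ and $S_0=\delta\lambda/(\alpha^2\mu m)$.

Every stay begins with an exponential deficit that is independent of the past. Let $N(t)=\PP(\zeta>t)$. For $d=0$ we have $N(t)=\EE\exp(-\alpha\sup_{v\le t\wedge r}X_v)$. For $t\wedge r>0$ this is strictly decreasing in $t\wedge r$ and in $\delta$.

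\begin{prop}\label{prop:CL}
For $q\ge0$ and $x\ge0$,
\[
\frac{V^{(q)}(x+d)}{V^{(q)}(d)}=\ZZ^{(q)}(x)+K(q)\bigl(a\WW^{(q)}(x)-\ZZ^{(q)}(x)\bigr),
\]
and the last bracket is positive for $x>0$.
\end{prop}

\begin{proof}
We have $\EE[e^{-q\zeta};\zeta<\infty]=1-K(q)$. By the strong Markov property and the two-sided exit identities, the left-hand side is $(1-K(q))\ZZ^{(q)}$ plus a multiple of $\WW^{(q)}$. The multiple is determined by $\WW^{(q)}(0)=1/a$. Finally,
\[
1-\frac{\ZZ^{(q)}(x)}{a\WW^{(q)}(x)}=\EE\bigl[e^{-q\nu_0^-};\,\nu_0^-<\nu_x^+\bigr]>0 .\qedhere
\]
\end{proof}

\subsection{Comparison of two companies}
Consider two companies with the same $Y$, $q$ and $\beta$. We say that company 2 \emph{gets more help} if $\delta_1\le\delta_2$, $r_1\le r_2$, $r_2>0$ and $(\delta_1,r_1)\ne(\delta_2,r_2)$. Then, with $d=0$, company 2 has a strictly smaller $K(q)$ for every $q\ge0$. By Propositions \ref{prop:BM} and \ref{prop:CL},
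\begin{equation}\label{mono}
\frac{V_1^{(q)}(0)}{V_1^{(q)}(x)}<\frac{V_2^{(q)}(0)}{V_2^{(q)}(x)}\qquad(x>0,\ q\ge0).
\end{equation}
In the Brownian case with $r_1=0$ the left-hand side is zero, so \eqref{mono} holds there too.

The next lemma describes how the shareholders react. The uniqueness in it is known from \cite{CK19}. For related identities for Brownian barrier strategies, see \cite{AGS11}.

\begin{lemma}\label{lem:shift}
In both examples each company has exactly one optimal pair $(c_1^{(i)},c_2^{(i)})$. Suppose that company 2 gets more help.
\begin{enumerate}
\item[(a)] If $c_1^{(2)}>0$, then there is $d>0$ such that $(c_1^{(1)},c_2^{(1)})=(c_1^{(2)}+d,c_2^{(2)}+d)$ and $V_1^{(q)}(\cdot+d)$ is proportional to $V_2^{(q)}$ on $[0,\infty)$.
\item[(b)] If $c_1^{(1)}=0$, then $c_1^{(2)}=0$ and $c_2^{(2)}<c_2^{(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both examples $\WW^{(q)}$ and $\ZZ^{(q)}$ are linear combinations of $e^{\varphi x}$ and $e^{-\rho x}$, for some $\rho>0$. Since $V$ is increasing and non-negative, after rescaling
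\[
V(x)=e^{\varphi x}-Be^{-\rho x}\quad(x\ge0),\qquad B\le1 .
\]
The ratio $V(0)/V(x)$ is strictly decreasing in $B$, so \eqref{mono} gives $B_2<B_1$.

The function $V''$ changes sign at most once, from negative to positive. So the sublevel sets of $V'$ are intervals. By the definition of $g^*$, we have $\int_{c_1}^{c_2}(g^*-V')\le g^*\beta$, with equality exactly on $C^*$. Hence the optimal pair is unique, and $[c_1,c_2]=\{x\ge0:V'(x)\le g^*\}$. It is the only sublevel set for which
\begin{equation}\label{area}
\int_{c_1}^{c_2}\Bigl(1-\frac{V'(y)}{V'(c_2)}\Bigr)dy=\beta,
\end{equation}
because this integral increases strictly with the level.

If $B\le0$, then $V'$ is increasing and $c_1=0$. If $B>0$, then $V$ is a multiple of $\omega(\cdot-x_B)$, where $\omega(y)=e^{\varphi y}-e^{-\rho y}$ and $x_B=\log B/(\varphi+\rho)$. On the whole line, $\omega'$ has exactly one sublevel set $[y_1,y_2]$ with the property \eqref{area}. Thus $c_1>0$ if and only if $B>0$ and $x_B+y_1>0$, and then $(c_1,c_2)=(x_B+y_1,x_B+y_2)$. This proves (a), with $d=x_{B_1}-x_{B_2}$, and the first claim of (b).

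Finally, let $c_1^{(1)}=0$ and $c=c_2^{(1)}$. For $y<c$ the ratio $V'(y)/V'(c)$ is strictly increasing in $B$. So \eqref{area} for company 1 gives $\int_0^c(1-V_2'(y)/V_2'(c))\,dy>\beta$. This means that $V_2'(c)>g_2(0,c)\ge g_2^*$. Hence $c\notin[0,c_2^{(2)}]$.
\end{proof}

Let each company use its optimal pair and start just after a payment. Write $p_i$ for its probability of ruin before the next payment and $\kappa_i$ for its ruin time. Then $\kappa_i-r_i$ is the moment at which its fatal period in the red zone begins.

\begin{theorem}\label{thm:exact}
Let $Y$ be a linear Brownian motion or a Cram\'er--Lundberg process with exponential claims, with $\mu>0$. Fix $q>0$ and $\beta>0$, and suppose that company 2 gets more help.
\begin{enumerate}
\item[(i)] If $c_1^{(2)}>0$, then $p_2>p_1$, and $\kappa_2-r_2$ is stochastically smaller than $\kappa_1-r_1$. In particular, if $r_1=r_2$, then $\PP(\kappa_2>t)\le\PP(\kappa_1>t)$ for all $t$, and $\EE\kappa_2<\EE\kappa_1$.
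\item[(ii)] If $c_1^{(1)}=0$, then $p_2<p_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $d$ from Lemma \ref{lem:shift}(a) and subtract it from the surplus of company 1. Now both companies use the same pair and behave in the same way above $0$. They differ only in their stays below $0$: the rescue and the clock of company 1 act only below $-d$. Let $N_i$ and $K_i$ describe these stays. They have four properties.

First, $K_1(q)=K_2(q)$. This follows from Lemma \ref{lem:shift}(a) and Propositions \ref{prop:BM} and \ref{prop:CL}.

Second, $N_2(t)\le N_1(t)$ for $t\le r_2$. Indeed, start both companies from the same deficit and drive them by the same $Y$. Company 2 has the larger drift until it returns to $0$, and it cannot be ruined if it returns by time $r_2$.

Third, $N_2(t)=N_2(\infty)$ for $t\ge r_2$.

Fourth, $N_1(t)>N_1(\infty)$ for every finite $t$, because company 1 can remain in $(-d,0)$ for longer than $t$ and then return to $0$.

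If we had $N_1(\infty)\ge N_2(\infty)$, the last three properties would give $N_1\ge N_2$, with strict inequality on $[r_2,\infty)$. This contradicts the first. Hence
\begin{equation}\label{fatal}
N_1(\infty)<N_2(\infty).
\end{equation}

We now couple the companies. In both examples the parts of the path above $0$ are independent of the stays and have the same law for the two companies, so we take them to be identical. Each stay receives a mark $w$, common to both companies, and we give it the length $\zeta_i(w)=\inf\{t:N_i(t)\le w\}$. In the Cram\'er--Lundberg case the marks are independent and uniform on $(0,1)$. In the Brownian case the points (local time, $w$) form a Poisson process on $(0,\infty)^2$ with Lebesgue intensity.

A stay with $w<N_2(\infty)$ is fatal for company 2. If $w\ge N_2(\infty)$, then $\zeta_2(w)\le r_2$. In that case $\zeta_2(w)\le\zeta_1(w)$ by the second property, and $\zeta_1(w)<\infty$ by \eqref{fatal}. So company 1 survives every stay that company 2 survives, and spends at least as long in it. Hence the fatal stay of company 2, which begins at time $\kappa_2-r_2$, begins no later than that of company 1. The latter begins no later than $\kappa_1-r_1$. This proves the stochastic order.

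The same coupling shows that company 2 makes no more payments than company 1. By \eqref{fatal}, with positive probability company 1 survives the stay that is fatal for company 2 and then makes a further payment. The number of payments is geometric with parameter $p_i$, so $p_2>p_1$. If $r_1=r_2$, then $\kappa_2<\kappa_1$ on the same event. The expectations are finite by Proposition \ref{prop:T}, so $\EE\kappa_2<\EE\kappa_1$.

(ii) By Lemma \ref{lem:shift}(b), and by \eqref{exit} and \eqref{mono} with $q=0$,
\[
1-p_2=\frac{V_2^{(0)}(0)}{V_2^{(0)}(c_2^{(2)})}\ge\frac{V_2^{(0)}(0)}{V_2^{(0)}(c_2^{(1)})}>\frac{V_1^{(0)}(0)}{V_1^{(0)}(c_2^{(1)})}=1-p_1 .\qedhere
\]
\end{proof}

The two cases of Theorem \ref{thm:exact} correspond to the two possibilities for the optimal pair listed in \cite[Proposition 3]{CK19}. Its proof uses the fact that more help merely translates the optimal pair, and we do not claim it for other L\'evy processes.

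We close with the parameters used in \cite[Section 4]{CK19}. In the Brownian example $\mu=0.45$, $\sigma=0.75$ and $\delta=0.05$, so $S_0=1/16$, and the costs are $\beta=0.05$ and $\beta=1$. In the Cram\'er--Lundberg example $a=2.75$, $\lambda=2$, $\alpha=1$ and $\delta=0.25$, so $S_0=2/3$, and the costs are $\beta=0.02$ and $\beta=1$. In each example the smaller cost falls under case (iii) of Theorem \ref{thm:main} and the larger under case (ii). For the smaller costs and $q=0.05$, the computations reported there give $c_1>0$. By Theorem \ref{thm:exact}, in those two cases the time from a payment to ruin would be stochastically longer if the rescue were withdrawn.

\end{document}
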